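# The Price of Staying Inside the Set: Round Complexity of Gradient-Free Methods on Simplices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-free methods usually evaluate the function in a neighbourhood of the feasible set. Beznosikov, Sadiev and Gasnikov showed that one can do without this neighbourhood and keep the same number of oracle calls. We show that one cannot keep the same number of sequential rounds, even with an exact oracle. Let a convex function be $M$-Lipschitz in $\ell_2$ and $L$-Lipschitz in $\ell_\infty$, and let each round contain polynomially many queries at $\ell_\infty$-distance at most $\tau$ from a high-dimensional simplex. Up to logarithms, minimization to accuracy $\varepsilon$ takes
$$\min\left\{M/\varepsilon,\ \sqrt{L/\varepsilon+1/\tau}\right\}$$
rounds, and this is tight for all $L$ and $\tau$. So the neighbourhood gives a quadratic speed-up when $L=M$, and none when only the Euclidean constant is bounded. For convex-concave problems on $m$ simplices with $L=M$, feasible queries require $\tilde\Theta(mM/\varepsilon)$ rounds, while a neighbourhood of width $\varepsilon/M$ reduces this to $\tilde O(m^{1/3}(M/\varepsilon)^{2/3})$.

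## 1 Introduction

In games and resource allocation one meets the problem
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\varphi(x,y),\tag{1}$$
where the variables are probability distributions and only values of $\varphi$ are available. A finite difference near the boundary may ask for a value at a point with a negative probability, which a simulator cannot provide. Beznosikov, Sadiev and Gasnikov [1] drew attention to this difficulty and removed it by shrinking the set. In their analysis the admissible noise becomes smaller, but the number of oracle calls is unchanged. For an accurate oracle, the neighbourhood therefore looks like a mere convenience.

However, function values are usually computed in parallel, and then the number of sequential rounds matters. Is the neighbourhood dispensable for this measure too? We show that it is not, and for minimization on a simplex we find how much a neighbourhood of each width is worth.

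The study of rounds goes back to Nemirovski [15]. Parallel methods based on randomized smoothing [2, 6, 9] query a neighbourhood of the current point. The closest to our setting is [7, Theorem 2.2], which gives $\tilde O((L/\varepsilon)^{2/3})$ rounds on a simplex. The lower bounds of [8] are built to survive an enlargement of the query domain, so they do not compare the two kinds of access.

With one gradient per round, the complexity of $\ell_2$-Lipschitz minimization on the $\ell_1$-ball was recently found to be $\tilde\Theta(M/\varepsilon)$ [4, 14], see also [13]. For polynomial batches, rescaling the Euclidean lower bound of [2] to an inscribed ball gives only the exponent $2/3$. We know of no earlier result in which feasibility of the queries changes the exponent of the round complexity for an exact oracle.

### 1.1 Our contributions

In the first part of the paper we give methods for a product of $m$ simplices. Feasible queries allow $\tilde O(mM/\varepsilon)$ rounds (Theorem 1, a direct adaptation of [14]). Put $\sigma=\min\{\tau,\varepsilon/L\}$. With a neighbourhood, minimization takes $\tilde O(\sqrt{m/\sigma})$ rounds and the saddle-point problem takes $\tilde O((m/\sigma^2)^{1/3})$ rounds (Theorem 2). On a simplex the first bound lowers the exponent of [7] from $2/3$ to $1/2$.

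In the second part we prove lower bounds. With feasible queries, polynomial batches are no better than one gradient per round (Theorem 3). We then extend the hard function beyond the simplex so that outside queries reveal almost nothing (Theorem 4). Together these results give the formula in the abstract.

We count only rounds and queries, and do not bound the arithmetic cost of the methods.

## 2 Notation and Definitions

Let $\triangle_d$ be the probability simplex in $\mathbb R^d$, $d\ge2$. The feasible set is $\mathcal Z=\mathcal X\times\mathcal Y=\triangle_d^m\subset\mathbb R^n$ with $n=md$, and each factor belongs to one of the two players. If all factors belong to $x$, then (1) is a minimization problem and we write $f$ for $\varphi$.

The centre of $\mathcal Z$ is $z^0$, its Euclidean diameter is $D=\sqrt{2m}$, and $\Pi$ is the Euclidean projection onto it. For $\tau\in[0,\infty]$, let $\mathcal Z_\tau$ be the set of points at $\ell_\infty$-distance at most $\tau$ from $\mathcal Z$. We write $x^\pm=\max\{\pm x,0\}$ coordinatewise, and $\zeta$ is a standard Gaussian vector in $\mathbb R^n$.

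**Definition 1 (Function class).** For $M\le L\le M\sqrt n$, the class $\mathcal F(M,L)$ consists of the convex-concave functions on $\mathbb R^n$ that are $M$-Lipschitz in $\ell_2$ and $L$-Lipschitz in $\ell_\infty$.

For $L=M\sqrt n$ the second condition follows from the first, and we get the Euclidean assumption of [1]. If the gradients have at most $s$ nonzero entries, one can take $L=M\sqrt s$.

**Definition 2 (Solution).** A point $(x,y)\in\mathcal Z$ is an $\varepsilon$-solution if $\max_{y'\in\mathcal Y}\varphi(x,y')-\min_{x'\in\mathcal X}\varphi(x',y)\le\varepsilon$. We always assume $0<\varepsilon\le M/4$.

For differentiable $\varphi$ put $G_\varphi=(\nabla_x\varphi,-\nabla_y\varphi)$. Convexity-concavity implies that $G_\varphi$ is monotone and that
$$\varphi(x,y')-\varphi(x',y)\le\langle G_\varphi(z),z-z'\rangle,\qquad z=(x,y),\ z'=(x',y').\tag{2}$$

**Definition 3 (Round complexity).** In each round a randomized method chooses at most $Q$ points of $\mathcal Z_\tau$ and then receives the function values at all of them. We denote by $R$ the least positive number of rounds in which some method finds an $\varepsilon$-solution with probability at least $2/3$ for every $\varphi\in\mathcal F(M,L)$.

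Our upper bounds also hold for the weaker oracle of [1]. It returns $\tilde\varphi(z,\xi)=\varphi(z,\xi)+\delta(z)$, and two queries may share the same $\xi$. Here $\mathbb E\varphi(z,\xi)=\varphi(z)$, $|\delta|\le\Delta$, and $\varphi(\cdot,\xi)$ is $M(\xi)$-Lipschitz in $\ell_2$ with $\mathbb EM^2(\xi)\le M^2$.

Our lower bounds also hold for every *local* oracle, that is, one that gives equal answers for functions that coincide near the query. Such an oracle may return exact values and all subgradients.

**Definition 4 (Steiner point).** For a nonempty compact convex set $K$ with support function $h_K$, put
$$s(K)=\mathbb E[\zeta\, h_K(\zeta)]=\mathbb E\Big[\arg\max_{u\in K}\langle\zeta,u\rangle\Big]\in K.$$
The equality is Gaussian integration by parts.

The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of logarithms of the parameters.

## 3 Main Result

### 3.1 Methods for the non-smooth problem

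In the proofs of this subsection we normalize $M=1$ and $\varphi(z^0)=0$. This is harmless, since the methods use only differences of values.

**Lemma 1 (see [3] and Fact 7 in [14]).** *Let $\mathcal Z\supseteq K_0\supseteq K_1\supseteq\cdots$ be nonempty compact convex sets, and let $0<\rho\le D$. Then $\|s(K_{t+1})-s(K_t)\|_2\ge\rho$ holds for at most $4m\rho^{-1}\sqrt{2\log d\cdot\log(2D\sqrt n/\rho)}$ indices $t$.*

*Proof.* Fix such an index. Let $\psi=h_{K_t}(\zeta)-h_{K_{t+1}}(\zeta)$, so that $0\le\psi\le D\|\zeta\|_2$. Let $e$ be the unit vector along $s(K_t)-s(K_{t+1})$, and put $\vartheta=2\sqrt{\log(2D\sqrt n/\rho)}$. By the Cauchy–Schwarz inequality,
$$\rho\le\mathbb E[\langle\zeta,e\rangle\psi]\le\vartheta\,\mathbb E\psi+\mathbb E[(\langle\zeta,e\rangle-\vartheta)^+\psi]\le\vartheta\,\mathbb E\psi+D\sqrt n\,\exp(-\vartheta^2/4)=\vartheta\,\mathbb E\psi+\frac\rho2 .$$
Hence $\mathbb Eh_{K_t}(\zeta)$ drops by at least $\rho/(2\vartheta)$ at this index. This quantity is nonincreasing in $t$ and lies in $[0,m\sqrt{2\log d}]$. ∎

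We begin with feasible queries. The method combines the reduced set of [1], the Steiner point method of [14] and the certificates of [16].

**Theorem 1.** *Let $\tau=0$. Problem (1) can be solved with probability at least $2/3$ in $\tilde O(mM/\varepsilon)$ rounds. It suffices that $Q$ and $M/\Delta$ exceed a fixed polynomial in $nM/\varepsilon$.*

*Proof.* Let $V$ be the linear space parallel to $\mathcal Z$, and let $b$ be uniform in its unit Euclidean ball. Put $\alpha=\varepsilon/(32D)$, $z^\alpha=(1-\alpha)z+\alpha z^0$ and
$$\bar\varphi(z)=\mathbb E\,\varphi(z^\alpha+\alpha b/d).$$
For $z\in\mathcal Z$ the argument lies in $\mathcal Z$, because every coordinate of $z^\alpha$ is at least $\alpha/d$. The function $\bar\varphi$ is convex-concave and 1-Lipschitz, and $|\bar\varphi-\varphi|\le\varepsilon/16$ on $\mathcal Z$. By the identity of [10], its gradient along $V$ is
$$\frac{(1-\alpha)\,d\dim V}{2\alpha}\ \mathbb E\big[(\varphi(z^\alpha+\alpha e/d)-\varphi(z^\alpha-\alpha e/d))\,e\big],$$
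where $e$ is uniform on the unit sphere of $V$. The corresponding two-point estimator has second moment at most $n^2$ when $\Delta=0$, and the noise changes it by at most $nd\Delta/\alpha$. By Chebyshev's inequality, polynomial batches estimate $G_{\bar\varphi}$ within $\varepsilon/(8D)$ in all the rounds below, with probability at least $2/3$.

Start from $K_0=\mathcal Z$. At $z_t=s(K_t)$ compute such an estimate $g_t$, and put
$$K_{t+1}=\{u\in K_t:\ \langle g_t,z_t-u\rangle\ge\varepsilon/2\}.$$
If $K_{t+1}\ne\emptyset$, then $\|z_{t+1}-z_t\|_2\ge\varepsilon/4$, since $\|g_t\|_2\le2$. By Lemma 1 the set becomes empty after $\tilde O(m/\varepsilon)$ rounds.

At that moment the minimax theorem gives convex weights $p_t$ with $\sum_tp_t\langle g_t,z_t-u\rangle\le\varepsilon/2$ for all $u\in\mathcal Z$. By (2) and Jensen's inequality, the point $\sum_tp_tz_t$ has gap at most $\varepsilon/2+\varepsilon/8$ for $\bar\varphi$. Its gap for $\varphi$ is therefore at most $\varepsilon$. ∎

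Now let $\tau>0$. For a large absolute constant $C$ and a parameter $0<\eta\le\sigma/n$, define
$$\sigma=\min\{\tau,\varepsilon/L\},\qquad r=\frac{\sigma}{C\sqrt{\log(1/\eta)}},\qquad\hat\varphi(z)=\mathbb E\,\varphi(z+r\zeta).$$
The function $\hat\varphi$ is convex-concave and 1-Lipschitz, and its gradient is $1/r$-Lipschitz. As in [7],
$$|\hat\varphi-\varphi|\le Lr\,\mathbb E\|\zeta\|_\infty\le\varepsilon/16.\tag{3}$$
The neighbourhood lets us learn $\hat\varphi$ on a whole tube in one round. We use the reweighting of Gaussian samples from [2, 6].

**Lemma 2.** *Let $I\subset\mathcal Z$ be a segment, let $U=\{z\in\mathcal Z:\operatorname{dist}_2(z,I)\le r\}$, and suppose $\Delta\le r\eta/(16\sqrt n)$. One round of $\eta^{-O(1)}$ queries in $\mathcal Z_\tau$ yields continuous maps $F:U\to\mathbb R$ and $g:U\to\mathbb R^n$ such that, with probability at least $1-\eta$,*
$$|F-\hat\varphi|\le\eta,\qquad\|g-G_{\hat\varphi}\|_2\le\eta\qquad\text{on }U.$$

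*Proof.* Take a grid of spacing at most $r$ on $I$. Every $z\in U$ has the form $p+ra$, where $p$ is a grid point and $\|a\|_2\le2$. Put
$$Y=\tilde\varphi(p+r\zeta,\xi)-\tilde\varphi(z^0,\xi),\qquad W_a=\exp\big(\langle\zeta,a\rangle-\|a\|_2^2/2\big).$$
When $\Delta=0$, a change of variables gives
$$\hat\varphi(z)=\mathbb E[YW_a],\qquad\nabla\hat\varphi(z)=\mathbb E[YW_a(\zeta-a)]/r .$$
The queries do not depend on $a$. Since $|Y|\le M(\xi)(D+r\|\zeta\|_2)+2\Delta$, both estimators have second moment $O(n^2/r^2)$. The noise adds a bias of at most $2\Delta\sqrt n/r\le\eta/8$.

If $r\|\zeta\|_\infty>\tau$, we skip the query and set $Y=0$. This event has probability at most $2n\eta^{C^2/2}$. By the Cauchy–Schwarz inequality it adds a bias of at most $\eta/8$ when $C$ is large.

Take an $(r\eta/4)$-net of $U$ whose size has logarithm $O(n\log(1/\eta))$. Apply the median of means (Lemma 5) to the value and to each gradient coordinate at each net point, reusing the same samples. With $\eta^{-O(1)}$ samples per grid point, all value and gradient errors on the net are at most $\eta/2$, with probability at least $1-\eta$.

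Finally, interpolate by a continuous partition of unity subordinate to the balls of radius $r\eta/2$ around the net points. This adds at most $\eta/2$ to the errors. Changing the sign of the $y$-block gives $g$. ∎

The method keeps a current point $z$ and an anchor $c$, and explores the tube around $[z,c]$. For a candidate new anchor $c'\in\mathcal Z$, put
$$\alpha(c')=\min\Big\{\frac12,\frac r{\|c'-c\|_2}\Big\},\qquad z(c')=(1-\alpha(c'))\,z+\alpha(c')\,c'.\tag{4}$$
The point $z(c')$ always lies in the tube.

> **Algorithm 1 (Tube method).** Start from $z=z^0$. In each round:
> 1. Apply Lemma 2 to $I=[z,c]$ and obtain $U,F,g$.
> 2. Choose $c'$ by Rule A or Rule B.
> 3. Replace $(z,c)$ by $(z(c'),c')$.

**Rule A (minimization with a level $\lambda$).** We keep a set $K$ and the anchor $c=s(K)$, starting from $K=\mathcal Z$. Put
$$\psi(u)=\max_{p\in U}\{F(p)+\langle g(p),u-p\rangle\}-(1+D)\eta .$$
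Replace $K$ by $\{u\in K:\psi(u)\le\lambda\}$. If the new set is empty, stop. Otherwise let $c'$ be its Steiner point.

**Rule B (saddle point).** We keep a weight $A$, an estimate $q$ of $G_{\hat\varphi}(z)$, and the anchor $c=\Pi(z^0-Aq)$. Initially $A=1$, and $q$ comes from one preliminary round. Let $c'$ be a fixed point of the map
$$c'\mapsto\Pi\Big(z^0-\frac A{1-\alpha(c')}\,g(z(c'))\Big).$$
This map of $\mathcal Z$ into itself is continuous, so Brouwer's theorem applies. The new weight and estimate are $A'=A/(1-\alpha(c'))$ and $q'=g(z(c'))$.

Rule A adapts the accelerated level method with Steiner centres, developed in [13] for smooth functions, to a ball oracle in the sense of [5]. Rule B is an implicit anchored step in the spirit of Halpern's iteration [11]. Its exponent $2/3$ is the one obtained in [5] for minimization. To our recollection, an analogous acceleration also appears in recent work on higher-order methods for monotone inequalities.

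**Theorem 2.** *Let $\tau>0$ and $\sigma=\min\{\tau,\varepsilon/L\}$. Let $Q$ and $M/\Delta$ exceed a fixed polynomial in $n/\sigma$. With probability at least $2/3$, an $\varepsilon$-solution can be found*

*(a) in $\tilde O\big(\sqrt{m/\sigma}\big)$ rounds for the minimization problem;*

*(b) in $\tilde O\big((m/\sigma^2)^{1/3}\big)$ rounds for the saddle-point problem.*

*Proof.* **Step 1: parameters.** In both parts the number of iterations will be $N=O((n/\sigma)\log^2(1/\eta))$. Take $\eta$ to be a small constant multiple of $(\sigma/n)^{10}$, so that
$$200ND\eta\le\varepsilon.\tag{5}$$
We call Lemma 2 at most $21(N+1)D/\varepsilon$ times. By (5), all the calls succeed with probability at least $2/3$. We assume this from now on.

**Step 2: minimization.** On $\mathcal Z$ we have $|\hat f|\le D+1$. Run Rule A in parallel for all levels $\lambda\in\frac\varepsilon4\mathbb Z\cap[-D-2,D+2]$, and consider a level with $0\le\lambda-\min_{\mathcal Z}\hat f\le\varepsilon/4$.

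The model $\psi$ is convex. It satisfies $\psi\le\hat f$ on $\mathcal Z$ and $\psi\ge\hat f-(2+D)\eta$ on $U$. In particular, $K$ always contains a minimizer of $\hat f$. Write $z'=z(c')$ and $\alpha=\alpha(c')$. Since $z'\in U$ and $\psi(c')\le\lambda$,
$$\hat f(z')-\lambda\le\psi(z')-\lambda+(2+D)\eta\le(1-\alpha)(\hat f(z)-\lambda)+(2+D)\eta .$$

Put $\rho=\sqrt{mr}$. By Lemma 1, only $\tilde O(m/\rho)$ iterations have $\|c'-c\|_2\ge\rho$. In all the others $\alpha\ge\min\{1/2,r/\rho\}$. So after
$$N=\tilde O(m/\rho+\rho/r)=\tilde O\big(\sqrt{m/r}\big)$$
iterations, $\hat f(z)-\lambda\le\varepsilon/8+N(2+D)\eta\le\varepsilon/4$.

In one more round, estimate $\hat f$ at the last point of every run, and output the point with the smallest estimate. By (3), its error is at most $\varepsilon/2+2\eta+\varepsilon/8\le\varepsilon$.

**Step 3: saddle point.** Run Rule B until $A\ge8D^2/\varepsilon$. Define
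$$\Psi(u)=A\langle q,z-u\rangle-\tfrac12\|u-z^0\|_2^2,\qquad\mathcal E=\max_{u\in\mathcal Z}\Psi(u)=\Psi(c).$$
Initially $\mathcal E\le\|q\|_2^2/2\le D^2$. At all times $\mathcal E\ge\Psi(z)\ge-D^2/2$.

By (4), $A'(z'-c')=A(z-c')$, and $z'-z$ is a positive multiple of $c'-z$. Monotonicity of $G_{\hat\varphi}$ therefore gives
$$A'\langle q',z'-c'\rangle=A\langle q',z-c'\rangle\le A\langle q,z-c'\rangle+2AD\eta .$$
The function $\Psi$ is 1-strongly concave and attains its maximum over $\mathcal Z$ at $c$. Hence
$$\mathcal E'=\Psi'(c')\le\Psi(c')+2AD\eta\le\mathcal E-\tfrac12\|c'-c\|_2^2+2AD\eta .$$
By (5), the error terms of $N$ iterations sum to at most $D^2/2$. Consequently
$$\mathcal E\le\tfrac32D^2,\qquad\sum\|c'-c\|_2^2\le4D^2 .$$

Put $\rho=(D^2r)^{1/3}$. At most $4D^2/\rho^2$ iterations have $\|c'-c\|_2\ge\rho$. Each of the others multiplies $A$ by at least $1+\min\{1/2,r/\rho\}$. So the run stops after $N=\tilde O((D/r)^{2/3})$ iterations. At that point, for all $u\in\mathcal Z$,
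$$\langle G_{\hat\varphi}(z),z-u\rangle\le\frac{\mathcal E+D^2/2}A+D\eta\le\frac\varepsilon2 .$$
By (2) and (3), $z$ is an $\varepsilon$-solution. ∎

**Remark 1.** The constant $L$ is used only in (3). Suppose $f$ is a maximum of $n^{O(1)}$ affine functions whose slopes have Euclidean norm at most $M$, as for the worst-case loss in a matrix game. Then $0\le\hat f-f=O(Mr\sqrt{\log n})$, so Theorem 2(a) holds with $\sigma=\min\{\tau,\varepsilon/M\}$.

### 3.2 Analysis of the admissible query set

Now we show that the dependence on $\tau$ and $L$ is unavoidable. We work with minimization and put
$$k=\lceil\log_2(8n^2Q)\rceil .$$
Both constructions follow Nemirovski's scheme, in which each round reveals one piece of a maximum.

**Lemma 3 (cf. [8, 15]).** *Let $\mathcal H_0\subset\dots\subset\mathcal H_T$ be a filtration of a finite probability space. Let $P_t$ be an $\mathcal H_t$-measurable continuous function on $\mathbb R^n$, where $P_0\equiv-\infty$ is allowed. Suppose that $f=\max_{0\le t\le T}P_t$ always satisfies $\min_{\mathcal Z}f\le-\nu$. Suppose also that, for each fixed $x$, the following events have probability at least $1-1/(4TQ)$ conditionally on $\mathcal H_{t-1}$:*

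*(i) $\max_{s>t}P_s(x)<\max_{s\le t}P_s(x)$, when $1\le t<T$ and $x\in\mathcal Z_\tau$;*

*(ii) $f(x)>-\nu/2$, when $t=T$ and $x\in\mathcal Z$.*

*Then a method with $T-1$ rounds and a local oracle finds a $\nu/2$-solution with probability at most $1/4$.*

*Proof.* Fix the random seed of the method. Consider an auxiliary run in which round $t$ is answered according to $\max_{s\le t}P_s$. Its queries in round $t$ are $\mathcal H_{t-1}$-measurable, and its output is $\mathcal H_{T-1}$-measurable.

By the union bound, with probability at least $3/4$ all its queries satisfy (i) and its output satisfies (ii). On this event, $f$ coincides with $\max_{s\le t}P_s$ near each query of round $t$. By induction on $t$, the true run equals the auxiliary one, and so its error exceeds $\nu/2$. ∎

Our pieces are built from the functions
$$\mu_t(x)=\min_{i\in S_t}x_i,$$
where $S_t$ is a hidden sample of $k$ coordinates. A feasible query cannot make $\mu_t$ negative. It is also unlikely to make $\mu_t$ large, because it has too little mass to cover an unknown sample.

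The first case is a **narrow neighbourhood**.

**Theorem 3.** *Let $b$ be a positive integer such that*
$$2kb\varepsilon\le M,\qquad 8kmb^2(\tau+2/d)\le1 .$$
*Then minimization over $\triangle_d^m$ has $R\ge mb$. This holds already for functions of the form $\max_i(-Mx_i-a_i)$, which belong to $\mathcal F(M,M)$.*

*Proof.* Put $T=mb$, $\nu=1/(kb)$ and $\beta=\tau+2/d$. Then $T\le n$ and $\beta\le\nu/(8T)$. Assign $b$ of the indices $t=1,\dots,T$ to each factor. Let $S_t$ consist of $k$ independent uniform coordinates of the assigned factor, independently for different $t$. Let $\mathcal H_t$ be generated by $S_1,\dots,S_t$, and put
$$P_t(x)=-\mu_t(x)-2\beta t,\qquad P_0\equiv-\infty .$$
Placing mass $\nu$ on each sampled coordinate, with multiplicity, gives a feasible point with $f\le-\nu$.

Fix $x\in\mathcal Z_\tau$. In each factor at most $d/2$ coordinates of $x$ exceed $\beta$. So, given $\mathcal H_{t-1}$, we have $\mu_t(x)\le\beta$ except with probability $2^{-k}\le1/(4TQ)$. All coordinates of $x$ are at least $-\tau>-\beta$. Hence on this event, for $s>t$,
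$$P_s(x)<\beta-2\beta(t+1)=-\beta-2\beta t\le P_t(x).$$
For $t=T$, the same event gives $f(x)\ge-3\beta T>-\nu/2$.

By Lemma 3, $T-1$ rounds do not suffice to minimize $Mf$ to accuracy $M\nu/2$, and $M\nu/2\ge\varepsilon$. ∎

The second case is an **arbitrary neighbourhood**, with $m=1$. The previous function is now easy: making one coordinate negative shows whether it belongs to some $S_t$. We therefore extend $-\mu_t$ from the simplex in another way.

The idea is to add to the early pieces a penalty for negative coordinates that outweighs the later pieces, somewhat like the wall function of [2]. A separate penalty for each later piece would make the Euclidean Lipschitz constant grow polynomially in $T$. We arrange the penalties in a tree and cap their slope in each coordinate, which keeps this constant polylogarithmic.

Let $T=2^\ell$ with $\ell\ge1$, let $d_0=96kT^2$, and assume $n\ge d_0T^3$. Take a complete binary tree with leaves $1,\dots,T$, numbered from left to right.

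- The root receives a fixed set of $d_0T^3$ coordinates.
- Given the set $B_v$ of a node $v$, each of its two children independently receives a uniform subset of $B_v$ of size $|B_v|/8$. Thus $|B_t|=d_0$ for every leaf $t$.
- The sample $S_t$ consists of $k$ independent uniform elements of $B_t$.

Let $\mathcal H_t$ be generated by $S_1,\dots,S_t$ and by the sets on the paths to the leaves $1,\dots,t$. Let $\Lambda(t)$ be the set of nodes at which the path to $t$ turns left. Write $\|y\|_v$ for the Euclidean norm of the restriction of $y$ to $B_v$. Put $\gamma=10\ell\sqrt k$ and $\kappa=1+\ell\gamma$, and define
$$\Phi_t(y)=-\mu_t(y)+\gamma\sum_{v\in\Lambda(t)}\|y^-\|_v,$$
$$E_t(x)=\min_{w\in\mathbb R^n_+,\ \theta\ge0}\big\{2\|w\|_1+(T+2-t)\theta+\Phi_t(x+w+\theta\mathbf 1)\big\}.\tag{6}$$

**Lemma 4.** *(a) The function $E_t$ is convex, $\kappa$-Lipschitz in $\ell_2$ and $2T$-Lipschitz in $\ell_\infty$. It equals $-\mu_t$ on $\mathbb R^n_+$.*

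*(b) For each fixed $x\in\mathbb R^n$, conditionally on $\mathcal H_t$, with probability at least $1-Te^{-k}$,*
$$E_s(x)\le E_t(x)+\mu_t(x)^+\qquad\text{for all }s>t.$$

*Proof.* **Step 1: part (a).** The objective in (6) is at least $\|w\|_1+\theta-\mu_t(x)$. So the minimum is attained, and $-\mu_t\le E_t\le\Phi_t$. These two bounds coincide on $\mathbb R^n_+$.

The objective is jointly convex in $(x,w,\theta)$ and $\kappa$-Lipschitz in $x$. Hence $E_t$ is convex and $\kappa$-Lipschitz. Since $\Phi_t$ is nonincreasing in each coordinate, replacing $x$ by $x'$ can be compensated by adding $\|x-x'\|_\infty$ to $\theta$. This gives the $\ell_\infty$-constant $T+1\le2T$.

**Step 2: the minimizer has no large negative coordinates.** Fix a minimizer $(w,\theta)$ of (6), chosen as a function of the data in $\mathcal H_t$, and put $y=x+w+\theta\mathbf 1$.

If $w_i>0$ and $y_i>0$, then decreasing $w_i$ saves at rate 2 and costs at rate at most 1. This contradicts optimality. So for every $i$, either $y_i\le0$ or $y_i=x_i+\theta$. It follows that
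$$\mu_t(y)\le\mu_t(x)^++\theta.\tag{7}$$

Next let $v\in\Lambda(t)$ and $i\in B_v$ with $y_i<0$. The right derivative of the objective in $w_i$ is at most $2-\gamma y_i^-/\|y^-\|_v$, and it must be nonnegative. Therefore
$$y_i^-\le\frac2\gamma\,\|y^-\|_v\qquad\text{for all }v\in\Lambda(t),\ i\in B_v.\tag{8}$$

**Step 3: the hidden sets carry little of $y^-$.** Let $v\in\Lambda(t)$, and let $v'$ be an internal node in the right subtree of $v$, lying $j\ge1$ levels below $v$. Given $\mathcal H_t$, the vector $y$ is fixed and $B_{v'}$ is a uniform subset of $B_v$ of density $8^{-j}$. By (8) and Lemma 6, except with probability $e^{-k}$,
$$\|y^-\|_{v'}^2\le\Big(2\cdot8^{-j}+\frac{4k}{\gamma^2}\Big)\|y^-\|_v^2.\tag{9}$$
Each $v'$ corresponds to only one $v$, so there are fewer than $T$ such pairs. Assume that (9) holds for all of them.

**Step 4: comparison.** Let $s>t$, let $v$ be the last common ancestor of $t$ and $s$, and put $a=\|y^-\|_v$. The sets $\Lambda(t)$ and $\Lambda(s)$ agree above $v$, and $v\in\Lambda(t)\setminus\Lambda(s)$. The remaining nodes of $\Lambda(s)$ lie at distinct depths in the right subtree of $v$, and there are at most $\ell-1$ of them. Since $S_s\subset B_v$, inequality (8) gives $-\mu_s(y)\le2a/\gamma$. By (9),
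$$\Phi_s(y)-\Phi_t(y)\le\mu_t(y)+\frac{2a}\gamma-\gamma a+\frac{\sqrt2}{\sqrt8-1}\,\gamma a+2(\ell-1)\sqrt k\,a\le\mu_t(y).$$
The last inequality uses $\sqrt2/(\sqrt8-1)<0.8$ and $2/\gamma+2(\ell-1)\sqrt k\le0.2\gamma$.

Now use the same pair $(w,\theta)$ in the definition of $E_s(x)$. The coefficient of $\theta$ there is smaller by at least 1. By (7),
$$E_s(x)-E_t(x)\le-\theta+\mu_t(y)\le\mu_t(x)^+ .\qquad∎$$

**Theorem 4.** *Let $T\ge2$ be a power of two such that*
$$44k^{7/2}T\varepsilon\le M,\qquad96kT^2\varepsilon\le L,\qquad96kT^5\le n .$$
*Then minimization over $\triangle_n$ has $R\ge T$, even for $\tau=\infty$.*

*Proof.* Put $\nu=1/(kT)$ and $\beta=\nu/(8T)$. Let $\operatorname{dist}(x)$ be the distance from $x$ to $\triangle_n$ in the norm
$$\|x\|_\circ=\min\{\kappa\|x'\|_2+24T\|x''\|_\infty:\ x=x'+x''\}.$$
By Lemma 4(a), each $E_t$ is 1-Lipschitz in this norm and nonpositive on $\triangle_n$. Hence $E_t\le\operatorname{dist}$. Define
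$$P_t=E_t-2\beta t\quad(1\le t\le T),\qquad P_0=2\operatorname{dist}-\nu .$$
The piece $P_0$ screens distant queries, as in [8]. Placing mass $\nu$ on each sampled coordinate gives a feasible point with $f\le-\nu$. We check the remaining conditions of Lemma 3.

If $\operatorname{dist}(x)\ge\nu$, then $P_0(x)\ge\operatorname{dist}(x)>P_s(x)$ for all $s\ge1$, so (i) holds.

Otherwise $x=u+x'+x''$, where $u\in\triangle_n$, $\|x'\|_2\le\nu/\kappa$ and $\|x''\|_\infty\le\beta/3$. At most $3/\beta=d_0/4$ coordinates of $u$ exceed $\beta/3$. At most $(24T/\kappa)^2\le d_0/4$ coordinates of $x'$ exceed $\beta/3$. So at most $d_0/2$ coordinates of $x$ exceed $\beta$.

Whatever the set $B_t$ is, we thus have $\mu_t(x)\le\beta$ except with probability $2^{-k}$. Together with Lemma 4(b), this gives
$$P_s(x)\le P_t(x)+\beta-2\beta<P_t(x)\qquad\text{for all }s>t.$$
For $t=T$ and $x\in\triangle_n$, it gives $f(x)\ge-3\beta T>-\nu/2$. The failure probability is at most $2^{-k}+Te^{-k}\le1/(4TQ)$.

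By Lemma 3, $T-1$ rounds do not suffice to minimize $(2\varepsilon/\nu)f$ to accuracy $\varepsilon$. Since $\ell\le k$, we have $\kappa\le11k^{5/2}$. So the Lipschitz constants of this function are at most $4kT\varepsilon\kappa\le M$ in $\ell_2$ and $96kT^2\varepsilon\le L$ in $\ell_\infty$. ∎

We now put the bounds together. In both corollaries $Q=n^{C_0}$, where $C_0$ is any sufficiently large constant.

**Corollary 1.** *Consider minimization over $\triangle_n$ with $n\ge(M/\varepsilon)^5$. For all $\tau\in[0,\infty]$ and $L\in[M,M\sqrt n]$,*
$$R=\tilde\Theta\left(\min\left\{\frac M\varepsilon,\ \sqrt{\frac L\varepsilon+\frac1\tau}\right\}\right),$$
*where the hidden factors are powers of $\log n$.*

*Proof.* For the upper bound, use Theorem 2(a) if $1/\sigma\le(M/\varepsilon)^2$, and Theorem 1 otherwise. In both cases the batch size is polynomial in $n$.

Since $\sqrt n\ge M/\varepsilon$, Theorem 3 gives $R=\tilde\Omega(\min\{M/\varepsilon,\tau^{-1/2}\})$. Theorem 4 gives $R=\tilde\Omega(\min\{M/\varepsilon,\sqrt{L/\varepsilon}\})$, because its third condition now follows from the first. If no admissible $b$ or $T$ exists, the corresponding bound is at most polylogarithmic and follows from $R\ge1$. The larger of the two bounds proves the claim. ∎

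**Corollary 2.** *Consider the saddle-point problem (1) with $d\ge m(M/\varepsilon)^2$ and $\varepsilon\le M/(2k)$.*

*(a) If $\tau=0$, then $R=\tilde\Theta(mM/\varepsilon)$ for every $L$.*

*(b) If $\tau\ge\varepsilon/M$ and $L=M$, then $R=\tilde O(m^{1/3}(M/\varepsilon)^{2/3})$.*

*(c) If $m=2$ and $d\ge(M/\varepsilon)^5$, then the lower bound of Corollary 1 holds. In particular, for $L\ge M^2/\varepsilon$ we have $R=\tilde\Theta(M/\varepsilon)$ for every $\tau$.*

*Proof.* The upper bounds are Theorems 1 and 2(b). One of the players owns at least $m/2$ factors. Taking $\varphi=f(x)$ or $\varphi=-f(y)$ turns (1) into minimization over those factors. For (a), apply Theorem 3 with $b=\lfloor M/(2k\varepsilon)\rfloor$. For (c), apply Corollary 1. ∎

Table 1 collects the extreme cases.

| Problem | $L$ | Feasible queries, $\tau=0$ | Neighbourhood, $\tau\ge\varepsilon/M$ |
|---|---|---|---|
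| minimization, one simplex | $M$ | $M/\varepsilon$ | $(M/\varepsilon)^{1/2}$ |
| minimization, one simplex | $M\sqrt n$ | $M/\varepsilon$ | $M/\varepsilon$ |
| saddle point, two simplices | $M$ | $M/\varepsilon$ | between $(M/\varepsilon)^{1/2}$ and $(M/\varepsilon)^{2/3}$ |
| saddle point, two simplices | $M\sqrt n$ | $M/\varepsilon$ | $M/\varepsilon$ |
| saddle point, $m$ simplices | $M$ | $mM/\varepsilon$ | at most $m^{1/3}(M/\varepsilon)^{2/3}$ |

*Table 1. Number of rounds in high dimension, up to logarithms. Entries without a qualifier are tight.*

For minimization on a simplex, the neighbourhood thus helps precisely when $\tau\gg(\varepsilon/M)^2$ and $L\ll M^2/\varepsilon$, up to logarithms. Widening it beyond $\varepsilon/L$ brings nothing more. By Remark 1 and Theorem 3, an at least quadratic gap also holds for maxima of polynomially many affine functions under the Euclidean assumption alone.

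## 4 Possible generalizations

We have not determined the exponent for saddle-point problems on two simplices with $L=M$ and a wide neighbourhood. It lies in $[1/2,2/3]$. Rule A measures progress by function values, and we do not know how to combine its Steiner anchors with Rule B.

Theorem 3 needs only $n\ge(M/\varepsilon)^2$ on a simplex, while we use Theorem 4 with $n\ge(M/\varepsilon)^5$. We do not know whether the neighbourhood helps on the full Euclidean class between these dimensions. It would also be useful to implement Algorithm 1 in polynomial time, with a total number of oracle calls close to that of [1].

## References

1. Beznosikov, A., Sadiev, A., Gasnikov, A.: Gradient-free methods with inexact oracle for convex-concave stochastic saddle-point problem. arXiv:2005.05913 (2020)
2. Bubeck, S., Jiang, Q., Lee, Y.T., Li, Y., Sidford, A.: Complexity of highly parallel non-smooth convex optimization. NeurIPS (2019)
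3. Bubeck, S., Klartag, B., Lee, Y.T., Li, Y., Sellke, M.: Chasing nested convex bodies nearly optimally. SODA (2020)
4. Bullins, B., Guzmán, C., Martínez-Rubio, D., Molina, M.: The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687 (2026)
5. Carmon, Y., Jambulapati, A., Jiang, Q., Jin, Y., Lee, Y.T., Sidford, A., Tian, K.: Acceleration with a ball optimization oracle. NeurIPS (2020)
6. Carmon, Y., Jambulapati, A., Jin, Y., Lee, Y.T., Liu, D., Sidford, A., Tian, K.: ReSQueing parallel and private stochastic convex optimization. FOCS (2023)
7. Chakrabarty, D., Graur, A., Jiang, H., Sidford, A.: Parallel submodular function minimization. arXiv:2309.04643 (2023)
8. Diakonikolas, J., Guzmán, C.: Lower bounds for parallel and randomized convex optimization. arXiv:1811.01903 (2018)
9. Duchi, J., Bartlett, P., Wainwright, M.: Randomized smoothing for stochastic optimization. SIAM J. Optim. 22 (2012)
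10. Flaxman, A., Kalai, A., McMahan, H.B.: Online convex optimization in the bandit setting: gradient descent without a gradient. SODA (2005)
11. Halpern, B.: Fixed points of nonexpanding maps. Bull. Amer. Math. Soc. 73 (1967)
12. Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58 (1963)
13. Loginov, T., Gasnikov, A., Dorn, Y., Shestakov, A., Tupitsa, N., Osmanov, O., Dvinskikh, D.: The complexity of convex optimization with mismatched geometry. arXiv:2609.32910 (2026)
14. Martínez-Rubio, D., Guzmán, C.: Stable movement for nondual Lipschitz convex optimization: efficiency and nearly optimal oracle rates. arXiv:2609.20701 (2026)
15. Nemirovski, A.: On parallel complexity of nonsmooth convex optimization. J. Complexity 10 (1994)
16. Nemirovski, A., Onn, S., Rothblum, U.: Accuracy certificates for computational problems with convex structure. Math. Oper. Res. 35 (2010)

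## A General facts

**Lemma 5 (median of means).** *Let a real random variable have variance at most $V$. Take $J$ independent groups of at least $4V/a^2$ independent samples each. Then the median of the group averages is within $a$ of the mean with probability at least $1-e^{-J/8}$.*

*Proof.* By Chebyshev's inequality, each average errs by more than $a$ with probability at most $1/4$. By Hoeffding's inequality, at least half of them do so with probability at most $e^{-J/8}$. ∎

**Lemma 6.** *Let $X$ be the sum of a uniform sample of fixed size, taken without replacement from a finite list of numbers in $[0,a]$. Then $\mathbb P(X>2\mathbb EX+ka)\le e^{-k}$.*

*Proof.* We may assume $a>0$. By [12, Theorem 4], the expectation of a continuous convex function of $X$ does not decrease when we pass to sampling with replacement. Since $e^t\le1+2t$ on $[0,1]$, this gives $\mathbb Ee^{X/a}\le e^{2\mathbb EX/a}$. Markov's inequality finishes the proof. ∎
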